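\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\serf}{\sigma_{\rm erf}}
\newcommand{\ssh}{\sigma_{\rm sh}}

\title{Learning $\ell_1$-regularized Neural Networks in Fixed Polynomial Time\\ Requires a Tower of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Zhang, Lee and Jordan showed that neural networks with $k$ hidden layers and $\ell_1$ weight bound $L$ can be learned improperly in time $\poly(d,1/\epsilon,F(k,L))$. For their sigmoid-like and ReLU-like activations, the constant $F(k,L)$ is a tower of $k$ exponentials. We show that the tower is inherent in the problem. Fix any Lipschitz activation that is not affine, and any exponent $a$. If the networks can be learned at cost $G(k,L)\cdot(d/\epsilon)^a$, then $G(k,CL)\geq F(k,L)$ for a constant $C$ independent of $k$ and $L$, and $G(k,CL)$ is at least a tower of height $k$. The bound is unconditional for statistical query algorithms, even with noiseless labels. It holds for all algorithms if the continuous LWE problem is exponentially hard. For the two activations above we also determine how the polynomial rate sets in. Let $\lambda$ be the $k$-fold iterated logarithm of $1/\epsilon$. Under the same assumption, the optimal running time for $\log L\ll\lambda\ll L^2$ is $\poly(d)\cdot(1/\epsilon)^{\Theta(L/\sqrt{\lambda})}$.
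\end{abstract}

\section{Introduction}

Deep neural networks are often controlled through the size of their weights rather than the number of their neurons. The statistical effect of such a constraint is well understood. If a network has $k$ hidden layers and every neuron has incoming weights of $\ell_1$-norm at most $L$, then $O(L)^{2k+2}/\epsilon^2$ examples suffice to reach excess risk $\epsilon$, whatever the width~\cite{BM,NTS}. Much less is known about the computation needed to use these examples.

Zhang, Lee and Jordan~\cite{ZLJ}, building on Shalev-Shwartz et al.~\cite{SSS}, gave a positive result that holds for every distribution on the unit ball of $\R^d$. Their recursive kernel method runs in time $\poly(d,1/\epsilon,F(k,L))$, where the degree of the polynomial is an absolute constant. All dependence on the network is confined to $F(k,L)$, which is obtained by iterating a power series $k$ times. For a shifted erf function and for a smoothed ReLU, each iteration adds an exponential, so that $F(k,L)$ is a tower of height $k$. The hardness result in the same paper, which rests on~\cite{KS}, uses one hidden layer and excludes only a polynomial dependence on $L$.

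Other algorithms avoid the tower by giving up the fixed polynomial. Livni et al.~\cite{LSS} and Goel et al.~\cite{GKKT} replace the activation by a polynomial. Their bounds are elementary in $(k,L)$, but for deep networks they are quasi-polynomial or worse in $1/\epsilon$. The proper algorithm of Zhang et al.~\cite{ZLWJ} is exponential in a power of $1/\epsilon$. Goel and Klivans~\cite{GK} obtain polynomial time for two nonlinear layers, under an assumption on the labels.

On the negative side, there are lower bounds for statistical query algorithms~\cite{SVWX,VW,GGK,CGKM} and lower bounds from cryptographic assumptions~\cite{DV,CGKM,SZB,DKR}. They treat networks of small fixed depth. To our knowledge, none of them shows how the constant in front of a polynomial bound must grow with $k$. It is therefore natural to ask whether the tower belongs to the learning problem or only to the analysis. Could the same networks be learned in time, say, $\exp(L^{O(k)})\cdot(d/\epsilon)^{10}$?

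\subsection{Our contribution}

We prove a converse to the theorem of~\cite{ZLJ}. For every Lipschitz activation that is not affine, a bound of the form $G(k,L)(d/\epsilon)^a$ forces $G(k,CL)\geq F(k,L)$, where $C$ does not depend on $k$ or $L$. Thus the constant produced by the recursive kernel is optimal at every depth, up to rescaling $L$. Moreover, no such activation gives a tower of height less than $k$. A tower of height $k/2$ remains when $L$ is a fixed constant and $a$ is allowed to grow like $2^{ck}$. These statements are unconditional for statistical query algorithms, and they hold for general algorithms under an exponential lattice assumption. Non-elementary lower bounds of this form are known for model checking in logic~\cite{FG}. We are not aware of an earlier one for learning neural networks.

The tower is the price of a fixed exponent. For fixed $\epsilon$ the algorithms above are elementary, and our hard instances have very small $\epsilon$. Our second result describes this trade-off for the two smooth activations of~\cite{ZLJ}. Over a range of accuracies that spans the top level of the tower, the optimal exponent of $1/\epsilon$ is of order $L/\sqrt{\log^{(k)}(1/\epsilon)}$, with constants independent of the depth. The upper bound comes from a sharper analysis of the kernel method.

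The source of the tower can be described briefly. Suppose that a layer outputs a function with $n$ oscillations of small amplitude $\eta$. On such a short interval, the next layer can imitate a Chebyshev polynomial of degree $j$ as large as $1/\eta$. This gives $nj$ oscillations of amplitude about $(\eta/j)^j$. The number of oscillations is thereby exponentiated in each layer, while the ratio of $\log(1/\eta)$ to $n$ stays small. We then show that $n$ oscillations are enough to encode parities on $\Omega(n)$ bits.

Section~\ref{sec:setup} defines the problem and the two cost models. Section~\ref{sec:hardness} presents the reduction, the main theorem and examples. Section~\ref{sec:exponent} determines the optimal exponent. All proofs are in the appendix.

\section{Problem Setup}
\label{sec:setup}

We use the network class of~\cite{ZLJ}. On an input $y^{(0)}=x\in\R^d$ with $\|x\|_2\leq1$, a network with $k\geq1$ hidden layers computes
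\[
 y^{(p)}_i=\sigma\big(\langle w^{(p-1)}_i,y^{(p-1)}\rangle\big)\quad(1\leq p\leq k)
 \qquad\mbox{and}\qquad N(x)=\langle w^{(k)},y^{(k)}\rangle .
\]
It belongs to $\nn_{k,L,\sigma}$ if each $w^{(0)}_i$ has $\ell_2$-norm at most $L$ and every other weight vector has $\ell_1$-norm at most $L$. The widths are arbitrary. Throughout, $\sigma:\R\to\R$ is Lipschitz and not affine.

The loss $\ell(u,y)$ is either the absolute loss $|u-y|$ with labels in $[-1,1]$, or the hinge loss $\max(0,1-uy)$ with labels in $\{-1,1\}$. All results hold for both. A \emph{learner} for $\nn_{k,L,\sigma}$, in dimension $d$ and with accuracy $\epsilon\in(0,1)$, returns a predictor $\widehat f$ of any form. For every distribution of $(x,y)$, with probability at least $9/10$, the predictor must satisfy
\[
 \E[\ell(\widehat f(x),y)]\leq\inf_{N\in\nn_{k,L,\sigma}}\E[\ell(N(x),y)]+\epsilon .
\]
The learner may depend on $(k,L,d,\epsilon)$. We measure its cost in one of two ways.

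\begin{definition}[query cost~\cite{Kearns}]
A statistical query learner has cost at most $T$ if it accesses the distribution only through at most $T$ queries. A query is a function $\phi$ with values in $[-1,1]$, and the answer is an arbitrary number within $1/T$ of $\E[\phi(x,y)]$.
\end{definition}

\begin{definition}[time cost]
A learner that receives i.i.d.\ examples has cost at most $T$ if its program length, its running time and the time to evaluate its predictor are at most $T$. Real numbers are read digit by digit.
\end{definition}

Lower bounds on time require a hardness assumption. We use the continuous learning with errors (CLWE) problem of Bruna et al.~\cite{BRST}. Let $w$ be a uniformly random unit vector in $\R^D$. Given $w$, a CLWE sample is a pair $(v,z)$ with
\[
 v\sim N\big(0,\tfrac{1}{2\pi}I_D\big),\qquad z=2\sqrt D\,\langle w,v\rangle+\zeta \bmod 1,\qquad \zeta\sim N\big(0,\tfrac{10^{-4}}{2\pi}\big).
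\]
In a null sample, $z$ is uniform on $[0,1)$ and independent of $v$.

\begin{assumption}\label{assu}
There is $c>0$ such that for all large $D$, no randomized circuit of size $2^{cD}$ distinguishes a sequence of CLWE samples from a sequence of null samples with advantage $1/2$.
\end{assumption}

The evidence for this assumption is a polynomial-time quantum reduction to CLWE from approximating worst-case lattice problems within polynomial factors~\cite{BRST}. The best known algorithms for those problems take exponential time (see, e.g.,~\cite{GHH}). \emph{Every lower bound below holds for the query cost unconditionally, and for the time cost under Assumption~\ref{assu}.}

Finally we recall the upper bound of~\cite{ZLJ}. If $\sigma(t)=\sum_j\beta_jt^j$ is entire, put
\[
 H(\lambda)=L\Big(\sum_{j\geq0}2^{j+1}\beta_j^2\lambda^{2j}\Big)^{1/2}\qquad\mbox{and}\qquad F(k,L)=H^{(k)}(L),
\]
where the superscript denotes $k$-fold composition. Then $\nn_{k,L,\sigma}$ has a learner running in time $\poly(d,1/\epsilon,F(k,L))$~\cite[Theorem 1]{ZLJ}.

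We write $\exp^{(k)}$ for the $k$-fold exponential, and $\log^{(k)}(t)$ for the least $\lambda\geq0$ with $\exp^{(k)}(\lambda)\geq t$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\sigma$ and on the constants in Assumption~\ref{assu}.

\section{Reduction and Hardness Result}
\label{sec:hardness}

Our hard instances are built from functions of one variable. For $L\geq1$, let $\cG_L$ be the set of finite sums
\[
 g(u)=c_0+\sum_{i\geq1}c_i\,\sigma(b_i+r_iu)\qquad\mbox{with}\qquad\sum_{i\geq0}|c_i|\leq1,\quad |b_i|\leq L,\quad|r_i|\leq L .
\]
A \emph{$(k,L)$-chain} is a composition of $k$ members of $\cG_L$. A function is \emph{normalized} if it is bounded by $1$ and $1$-Lipschitz on $[-1,1]$. Every $g\in\cG_L$ is $CL$-Lipschitz and satisfies $1+|g(u)|\leq CL(1+|u|)$. Hence any $(k,L)$-chain becomes a normalized $(k,L)$-chain when divided by $(CL)^k$.

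\subsection{Reduction}

For a function $f$ on $[-1,1]$, let $\cS(f)$ be the set of finite sums $\sum_ic_if(s_i+r_it)$ with $\sum_i|c_i|\leq1$ and $|s_i|+|r_i|\leq1$. This set is convex and symmetric. The first lemma turns its members into networks. See Appendix~\ref{app:embed} for the proof.

\begin{lemma}\label{lem:embed}
There is a constant $C_\sigma\geq1$ with the following property. For every $(k,L)$-chain $f$, every $h\in\cS(f)$ and every $w\in\R^D$ with $\|w\|_2\leq1$, some $N\in\nn_{k,C_\sigma L,\sigma}$ on $\R^{D+1}$ satisfies $N(\frac12(u,1))=h(\langle w,u\rangle)$ for all $\|u\|_2\leq1$.
\end{lemma}

Let $E_n(f)$ be the uniform distance on $[-\frac12,\frac12]$ from $f$ to the polynomials of degree at most $n$. The next lemma is the main tool. If $f$ is not close to a polynomial of degree $n$, then its shifts and dilations generate every sinusoid of frequency up to $cn$. The amplitude is a fixed power of $E_n(f)$, and the error is much smaller than the amplitude. See Appendix~\ref{app:extract} for the proof.

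\begin{lemma}\label{lem:extract}
Let $f$ be normalized, and suppose that $E_n(f)\geq e^{-\tau}$ with $7\leq\tau\leq n/1260$. Then $n\leq2e^\tau$. Moreover, for all $|\omega|\leq n/2520$ and $\varphi\in\R$, there is $h\in\cS(f)$ such that
\[
 |h(t)-e^{-7\tau}\cos(\omega t+\varphi)|\leq e^{-20\tau}\qquad\mbox{for all }|t|\leq1 .
\]
\end{lemma}

On the unit ball, sinusoids of frequency $O(D)$ express both parities on $D$ bits and CLWE in dimension $D$. This gives the following proposition, proved in Appendix~\ref{app:reduction}.

\begin{proposition}\label{prop:reduction}
There are constants $c_0,C_0>0$ such that the following holds. Suppose that a normalized $(k,L)$-chain $f$ satisfies $E_n(f)\geq e^{-\tau}$ with $7\leq\tau\leq n/C_0$. Then in some dimension $d\leq n$, every learner for $\nn_{k,C_\sigma L,\sigma}$ with accuracy $\epsilon\leq e^{-9\tau}$ has cost at least $e^{c_0n}$. For the query cost and the absolute loss, this holds even if the labels are exactly the outputs of a network in the class.
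\end{proposition}

The principle that polynomial inapproximability implies hardness of agnostic learning is known; see~\cite{DKPZ} for Gaussian inputs. Periodic ridge functions have served as hard instances in~\cite{SVWX,SZB}, and CLWE has been applied to agnostic learning in~\cite{Tiegel,DKR}. What we need here is a bound that is exponential in $n$ with no logarithmic loss. Our chains will have $n/\tau$ equal to a large constant while $n$ is a tower, so even a loss of $\log\log n$ would be fatal.

\subsection{Main Result}

Suppose that a learner has cost polynomial in $d/\epsilon$. By Proposition~\ref{prop:reduction}, $E_n(f)$ must then decay exponentially for every chain $f$. By Bernstein's theorem, $f$ extends to a small complex disc, where its modulus is bounded in terms of the constant in front of the polynomial. An inequality of P\'olya on compositions of entire functions shows that this modulus can be as large as $F(k,L)$. Appendix~\ref{app:main} carries out the argument.

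\begin{theorem}\label{thm:main}
Let $\sigma$ be Lipschitz and not affine, and let $a\geq1$. Suppose that for all $(k,L,d,\epsilon)$, the class $\nn_{k,L,\sigma}$ has a learner of cost at most $G(k,L)\cdot(d/\epsilon)^a$, where $G\geq1$. Then $\sigma$ is entire, and the following hold.
\begin{enumerate}
\item[(a)] There is a constant $C_a$, depending on $a$ but not on $(k,L)$, such that
\[
 G(k,C_aL)\geq\max\big\{F(k,L),\ \exp^{(k)}(L)\big\}\qquad\mbox{for all }k\geq1,\ L\geq1 .
\]
\item[(b)] There are constants $L_0$ and $C$, not depending on $a$, such that with $j=\lceil C\log(2a)\rceil$,
\[
 G(k,L_0)\geq\exp^{(k-j)}(1)\qquad\mbox{for all }k\geq2j .
\]
\end{enumerate}
When $\sigma$ is entire, each inequality uses the hypothesis only for the class named on its left-hand side.
\end{theorem}

Thus the hypothesis of~\cite{ZLJ}, that $F$ is finite, is necessary for a bound with a fixed exponent. The last sentence of the theorem allows $a$ to depend on $k$ in part (b). Taking $a=2^{ck}$ still leaves a tower of height $k/2$.

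\subsection{Examples}
\label{sec:examples}

We use a simple fact about towers. If $A\geq1$, $x_p\geq1$ and $x_{p+1}\leq e^{Ax_p^2}$ for all $p$, then
\begin{align}\label{eq:tower}
 x_k\leq\exp^{(k-1)}(4Ax_1^2).
\end{align}
Indeed, the numbers $y_p=4Ax_p^2$ satisfy $y_{p+1}\leq4Ae^{y_p/2}\leq y_pe^{y_p/2}\leq e^{y_p}$.

The first examples are the shifted erf function and the smoothed hinge of~\cite{ZLJ}:
\[
 \serf(t)=\int_{-\infty}^te^{-\pi s^2}ds\qquad\mbox{and}\qquad\ssh(t)=\int_{-\infty}^t\serf(s)\,ds .
\]
For both we have $e^{\lambda^2}\leq H(\lambda)\leq Le^{C\lambda^2}$ when $\lambda$ is large. The upper bound is~\cite[Proposition 1]{ZLJ}. The lower bound holds because $H(\lambda)\geq|\sigma(i\lambda)|$ by the Cauchy--Schwarz inequality. By~\eqref{eq:tower}, $F(k,L)=\exp^{(k)}(\Theta(L^2))$ for large $L$. Combining the algorithm of~\cite{ZLJ} with Theorem~\ref{thm:main}, we find that for every sufficiently large fixed $a$, the best constant in the running time is
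\[
 G(k,L)=\exp^{(k)}\big(\Theta(L^2)\big)\qquad\mbox{as $L\to\infty$, uniformly in $k$.}
\]

Next, one may look for the most favorable sigmoid-like activation. The function
\[
 \sigma(t)=\int_{-\infty}^t\frac{1-\cos s}{\pi s^2}\,ds
\]
increases from $0$ to $1$ and satisfies $|\sigma(z)|\leq Ce^{|z|}$ on $\mathbb{C}$. Hence $H(\lambda)\leq CLe^{2\lambda}$, and~\eqref{eq:tower} gives $F(k,L)\leq\exp^{(k)}(CL)$. By Theorem~\ref{thm:main}(a), no Lipschitz activation other than an affine one improves on this, apart from the constant $C$.

Finally, the logistic sigmoid, $\tanh$, softplus and ReLU are not entire. For them there is no bound with a fixed exponent, however large $G$ may be.

\section{The Optimal Exponent}
\label{sec:exponent}

For $\serf$ and $\ssh$, the running time of~\cite{ZLJ} becomes a fixed polynomial in $d/\epsilon$ once $\log^{(k)}(1/\epsilon)\geq CL^2$. We now ask what happens before this point.

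The algorithm minimizes the empirical risk over the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of $K(x,x')=1/(2-\langle x,x'\rangle)$. In time $\poly(d,B,1/\epsilon)$, it comes within $\epsilon/2$ of the best risk in that ball~\cite{SSS,ZLJ}. Instead of placing the network inside the ball, we approximate it, using a norm that interpolates between the uniform norm and a norm dominating that of the RKHS. See Appendix~\ref{app:upper} for the proof.

\begin{theorem}\label{thm:upper}
Let $\sigma\in\{\serf,\ssh\}$. There is a constant $C$ such that if $L\geq2$ and $\lambda=\log^{(k)}(1/\epsilon)\geq C\log L$, then the kernel method with a suitable $B$ learns $\nn_{k,L,\sigma}$ in time
\[
 \poly(d)\cdot(1/\epsilon)^{C(1+L/\sqrt\lambda)}.
\]
\end{theorem}

For a matching lower bound we need hard chains at each accuracy. Call a continuous function \emph{$(n,\eta)$-oscillating} on an interval if there are $n+1$ increasing points of the interval at which it alternates in sign and has absolute value at least $\eta$. Such a function has distance at least $\eta$ from all polynomials of degree less than $n$. Oscillation counts multiply under composition, as in Telgarsky's depth separation~\cite{Telgarsky}. Here the factor contributed by a layer is exponential in the previous one. See Appendix~\ref{app:osc} for the proof.

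\begin{proposition}\label{prop:osc}
Let $\sigma\in\{\serf,\ssh\}$. There is a constant $C_2\geq1$ such that the following holds whenever $L\geq C_2$, $C_2\log L\leq\lambda\leq L^2$ and $\lambda\leq\tau\leq\exp^{(k-1)}(\lambda)$. Some $(k,2L)$-chain is $(n,e^{-C_2(\tau+k)})$-oscillating on $[-\frac12,\frac12]$ with $n\geq L\tau/(24\sqrt\lambda)$.
\end{proposition}

Propositions~\ref{prop:reduction} and~\ref{prop:osc} together give the lower bound, as shown in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\sigma\in\{\serf,\ssh\}$ and $\lambda=\max\{\log L,\log^{(k)}(1/\epsilon)\}$. There is a constant $C$ such that if $L\geq C$, $\epsilon\leq L^{-Ck}$ and $\lambda\leq L^2/C$, then in some dimension $d\leq L\log(1/\epsilon)$, every learner for $\nn_{k,L,\sigma}$ with accuracy $\epsilon$ has cost at least $(1/\epsilon)^{L/(C\sqrt\lambda)}$.
\end{theorem}

Both theorems apply when $C\log L\leq\log^{(k)}(1/\epsilon)\leq L^2/C$ and $L\geq C$. In this range, under Assumption~\ref{assu}, the time complexity of learning is
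\[
 \poly(d)\cdot(1/\epsilon)^{\Theta\left(L/\sqrt{\log^{(k)}(1/\epsilon)}\right)},
\]
with constants that do not depend on $k$, $L$ or $\epsilon$.

\section{Conclusion}

We have shown that the constant $F(k,L)$ of the recursive kernel method cannot be improved, beyond rescaling $L$, by any statistical query algorithm with a fixed exponent. Under Assumption~\ref{assu}, the same is true of all algorithms. Each hidden layer therefore multiplies the sample bound by $O(L^2)$ but exponentiates the constant in the running time. Two questions remain open. Our time lower bounds use noisy labels, and we do not know whether they extend to exact labels. Also, we do not claim that Theorem~\ref{thm:lower} is tight when $\log^{(k)}(1/\epsilon)\ll\log L$.

\newpage
\appendix
\section*{Appendix}

We use four classical facts. The first three are standard in approximation theory (see, e.g.,~\cite{Cheney}). We write $T_j$ for the Chebyshev polynomial of degree $j$, and $M_f(r)=\max_{|z|\leq r}|f(z)|$.

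\begin{itemize}
\item \emph{Jackson.} If the derivative of order $m-1$ of $f$ is $A$-Lipschitz on $[-\frac12,\frac12]$ and $1\leq m\leq n/2$, then $E_n(f)\leq(2/n)^mA$.
\item \emph{Chebyshev.} A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_q(t)$ at any $t\geq1$.
\item \emph{Bernstein.} A polynomial of degree at most $n$ that is bounded by $1$ on $[-\frac12,\frac12]$ is bounded by $e^{sn}$ inside the ellipse with foci $\pm\frac12$ and semi-minor axis $\frac12\sinh s$.
\item \emph{P\'olya}~\cite{Polya}, with the constant of Clunie~\cite{Clunie}. If $f,g$ are entire and $g(0)=0$, then $M_{f\circ g}(r)\geq M_f\big(\frac18M_g(r/2)\big)$ for all $r>0$.
\end{itemize}

\section{Proof of Lemma~\ref{lem:embed}}
\label{app:embed}

Fix $t_*$ with $\kappa=\sigma(t_*)\neq0$. We give each hidden layer a neuron with constant output $\kappa$. In the first layer it has weight $2t_*$ on the last input coordinate. In each later layer it has weight $t_*/\kappa$ on the previous constant neuron.

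Suppose first that $h(t)=f(s+rt)$, where $f=g_k\circ\dots\circ g_1$. Layer $p$ contains one neuron for each term $\sigma(b_i+r_i\,\cdot)$ of $g_p$. In the first layer, this neuron has the weight vector $2(r_irw,\ b_i+r_is)$, whose $\ell_2$-norm is at most $4L$. In layer $p>1$, its input is $b_i+r_ig_{p-1}(\cdot)$. This is a linear combination of the outputs of layer $p-1$, including the constant neuron, with $\ell_1$-norm at most $L+2L/|\kappa|$. The output weights have $\ell_1$-norm at most $1+1/|\kappa|$. Since $L\geq1$, all norms are at most $C_\sigma L$.

For a general $h\in\cS(f)$, place the networks for its terms side by side and multiply their output weights by the coefficients of $h$. These coefficients have $\ell_1$-norm at most $1$, so the bounds are preserved.

\section{Proof of Lemma~\ref{lem:extract}}
\label{app:extract}

Jackson's inequality with $m=1$ gives $e^{-\tau}\leq2/n$, which is the first claim. For the second, we build a narrow bump from $f$, find a large Fourier coefficient of the bump at a high frequency, and isolate that frequency by convolution.

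\paragraph{A narrow bump} By duality, there is a signed measure $\nu$ on $[-\frac12,\frac12]$ of total variation $1$ that annihilates all polynomials of degree at most $n$ and satisfies $\int f\,d\nu=E_n(f)$. Let $m=\lceil20\tau\rceil\leq21\tau$, and let $Z$ be the average of $m$ independent uniform variables on $[-1,1]$. For $|t|\leq5$ define
\[
 f_t(s)=\E[f(s+tZ/10)]\qquad\mbox{and}\qquad g(t)=\int f_t\,d\nu .
\]
The function $g$ is even and $\frac1{10}$-Lipschitz, and $g(0)\geq e^{-\tau}$.

For $t\neq0$, the function $f_t$ is obtained by averaging $f$ repeatedly, $m$ times, over windows of half-width $|t|/(10m)$. Its $m$-th derivative is thus an $m$-fold central difference quotient of $f$, and is bounded by $(10m/|t|)^m$. Put $\delta=60m/n\leq1$. By Jackson's inequality,
\begin{align}\label{eq:bump}
 |g(t)|\leq E_n(f_t)\leq\Big(\frac{20m}{n|t|}\Big)^m\leq e^{-m}\qquad\mbox{for }\delta\leq|t|\leq5 .
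\end{align}

\paragraph{A high frequency} Let $\widetilde g$ be the $2\pi$-periodic function that agrees with $g$ on $[-\pi,\pi]$. It is even and $\frac1{10}$-Lipschitz. Hence $\widetilde g(t)=\sum_{j\geq0}a_j\cos jt$ with $\sum_jj^2a_j^2\leq1$. Define
\[
 q=\lfloor\tau/(2\delta)\rfloor,\qquad P(t)=\sum_{j\leq q}a_j\cos jt,\qquad R=\sum_{j>q}|a_j| .
\]
By~\eqref{eq:bump}, $P$ is a polynomial of degree at most $q$ in $\cos t$ that is bounded by $e^{-m}+R$ when $\cos t\in[-1,\cos\delta]$. The increasing affine map from this interval onto $[-1,1]$ sends $1$ to $1+2v^2$, where $v=\tan(\delta/2)\leq\delta$. Also, $T_q(1+2v^2)=\cosh(2q\sinh^{-1}v)\leq e^{2q\delta}\leq e^\tau$. Chebyshev's bound therefore gives
\[
 e^{-\tau}-R\leq|P(0)|\leq e^\tau(e^{-m}+R),
\]
and so $R\geq e^{-2\tau}/4$. Let $J=\lceil64e^{4\tau}\rceil$. By the Cauchy--Schwarz inequality, $\sum_{j>J}|a_j|\leq J^{-1/2}\leq e^{-2\tau}/8$. Consequently some $j\in(q,J]$ satisfies
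\[
 |a_j|\geq\frac{e^{-2\tau}}{8J}\geq\frac{e^{-6\tau}}{520}\geq2e^{-7\tau}\qquad\mbox{and}\qquad j\geq\frac{\tau}{2\delta}\geq\frac n{2520}.
\]

\paragraph{A pure sinusoid} For $|t|\leq1$ let
\[
 h_0(t)=\frac1{2\pi}\int_{-\pi}^\pi g(t-y)\cos(jy+\varphi)\,dy .
\]
With $\widetilde g$ in place of $g$, this integral would equal $\frac{a_j}2\cos(jt+\varphi)$. The two integrands differ only where $\pi<|t-y|\leq\pi+1$. This set has length at most $1$, and on it both $|g|$ and $|\widetilde g|$ are at most $e^{-m}$ by~\eqref{eq:bump}. Thus $|h_0(t)-\frac{a_j}2\cos(jt+\varphi)|\leq e^{-m}/\pi$.

The function $h_0$ is an integral of the functions $t\mapsto f(s-yZ/10+tZ/10)$ against a signed measure of total variation at most $1$. Since $|s-yZ/10|+|Z/10|\leq\frac12+\frac{\pi+1}{10}\leq1$, it is a uniform limit of members of $\cS(f)$. Choose $h_1\in\cS(f)$ within $e^{-m}/2$ of $h_0$. Then $h(t)=(2e^{-7\tau}/a_j)\,h_1(\omega t/j)$ belongs to $\cS(f)$ and satisfies the claimed bound.

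\section{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

Let $D=\lfloor n/10^5\rfloor$ and $d=D+1$. We take $C_0\geq1260$ large. Since $n\geq7C_0$, this makes $D$ large. Lemma~\ref{lem:extract} applies to all frequencies up to $8\pi D$. Let $\eta$ be a power of two in $[\frac12e^{-8\tau},e^{-8\tau}]$. Then $\epsilon\leq\eta/20$ and $1/\eta\leq2e^{8n/C_0}$.

We begin with an observation that covers both losses. Suppose that $(x,Y)$ is a random pair and $N\in\nn_{k,C_\sigma L,\sigma}$ is a network such that
\begin{align}\label{eq:signal}
 |Y|\leq1,\qquad|N(x)|\leq1,\qquad\E[Y^2]\geq2/5,\qquad\E|N(x)-\eta Y|\leq\eta/10 .
\end{align}
For the absolute loss use the label $y=\eta Y$. For the hinge loss let $y$ be a random sign with mean $Y$. Let $\widehat f$ be the output of a successful run, clipped to $[-1,1]$. Clipping increases neither loss. For the absolute loss we have $\E|\widehat f(x)-\eta Y|\leq\eta/10+\epsilon$. For the hinge loss we have $\E[\widehat f(x)Y]\geq\E[N(x)Y]-\epsilon$. In both cases,
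\begin{align}\label{eq:corr}
 \E[\widehat f(x)Y]\geq\eta\,\E[Y^2]-\eta/10-\epsilon\geq\eta/4 .
\end{align}

\paragraph{Query cost} For $i,i'\in\{0,\dots,D\}$, the indicator of $i=i'$ is the average of $\cos\frac{2\pi l(i-i')}{D+1}$ over $l=0,\dots,D$. Averaging the functions given by Lemma~\ref{lem:extract}, we obtain $h_0,\dots,h_D\in\cS(f)$ with
\[
 h_{i'}(i/D)=e^{-7\tau}(I+\Delta)_{ii'},\qquad|\Delta_{ii'}|\leq e^{-13\tau}.
\]
Since $n\leq2e^\tau$, we have $D+1\leq e^\tau/2$. So $\Delta$ has norm at most $1/2$ as an operator on $\ell_1$. The solution of $(I+\Delta)\alpha=\eta e^{7\tau}((-1)^i)_i$ therefore satisfies $\|\alpha\|_1\leq2(D+1)e^{-\tau}\leq1$. Thus $h=\sum_{i'}\alpha_{i'}h_{i'}$ belongs to $\cS(f)$, and $h(i/D)=\eta(-1)^i$ exactly.

Let $b$ be uniform on $\{0,1\}^D$ and $x=\frac12(b/\sqrt D,1)$. For $S\subseteq\{1,\dots,D\}$, apply Lemma~\ref{lem:embed} to $h$ and $w=\mathbf 1_S/\sqrt D$. This gives a network with $N(x)=\eta\chi_S(b)$, where $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$. So~\eqref{eq:signal} holds for $Y=\chi_S(b)$, and for the absolute loss the label is exactly $N(x)$.

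The rest is the standard argument for parities~\cite{Kearns,BFJ}. Any query can be written as $\phi_0(b)+Y\phi_1(b)$ with $|\phi_1|\leq1$. The answer $\E[\phi_0]$ is valid unless $|\E[\phi_1\chi_S]|>1/T$, which by Parseval's identity happens for at most $T^2$ sets $S$. Let the oracle give this answer whenever it is valid, and fix the learner's coins. For all but $T^3$ sets $S$, the learner sees the same answers and returns the same $\widehat f$. This $\widehat f$ satisfies~\eqref{eq:corr} for at most $16/\eta^2$ sets. Averaging over the coins gives $\frac9{10}2^D\leq T^3+16/\eta^2$. For large $C_0$ it follows that $T\geq2^{D/4}$.

\paragraph{Time cost} We may assume $T\leq2^{D/2}$. Let $R$ be a power of two in $[\sqrt D,2\sqrt D]$. Given a sample $(v,z)$, set $u=v/R$ and $x=\frac12(u,1)$. From the first $O(D)$ digits of $z$, compute a dyadic number $Y\in[-1,1]$ within $2^{-D}$ of $\cos2\pi z$. By the Chernoff bound for the chi-squared distribution, $\|u\|_2\leq1$ except with probability $2^{-D}$.

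Consider CLWE samples with secret $w$, conditioned on $\|u\|_2\leq1$. Put $\omega=4\pi R\sqrt D\leq8\pi D$. By Lemmas~\ref{lem:extract} and~\ref{lem:embed}, some network $N$ in the class is within $\eta e^{-13\tau}$ of $\eta\cos(\omega\langle w,u\rangle)$. We also have
\[
 \E|Y-\cos(\omega\langle w,u\rangle)|\leq2\pi\,\E|\zeta|+2^{-D}=\tfrac1{50}+2^{-D}.
\]
Before conditioning, $z$ is a centered Gaussian modulo $1$, so $\E[\cos^22\pi z]\geq\frac12$. Hence~\eqref{eq:signal} holds for large $D$.

The distinguisher runs the learner on the transformed samples, stopping any computation after $T$ steps. It then estimates $\E[\widehat f(x)Y]$ from $C/\eta^2$ fresh samples, and accepts if the estimate exceeds $\eta/8$. On CLWE samples, omitting the conditioning changes the learner's input by at most $T2^{-D}$ in total variation, and changes the correlation by $O(2^{-D})$. By~\eqref{eq:corr}, the distinguisher accepts with probability at least $4/5$. On null samples, $Y$ is independent of $x$ and $|\E[Y]|\leq2^{-D}$, so it accepts with probability at most $1/5$.

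The distinguisher is a circuit of size $\poly(T,D,1/\eta)$. Since $1/\eta\leq2e^{8n/C_0}$, Assumption~\ref{assu} gives $T\geq e^{c_0n}$ when $C_0$ is large.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{A learner bounds every chain on a disc} Let $C_1=\max\{C_0,22/c_0\}$, $\alpha=1/(C_1a)$ and $\rho=\alpha/4$. Let $f$ be a normalized $(k,L)$-chain, and write $G=G(k,C_\sigma L)$. Suppose that $\tau=\alpha n\geq7$ and $E_n(f)\geq e^{-\tau}$. Proposition~\ref{prop:reduction} and the bound $n\leq2e^\tau\leq e^{2\tau}$ give
\[
 e^{c_0n}\leq G\cdot(ne^{9\tau})^a\leq Ge^{11a\tau}\leq Ge^{c_0n/2}.
\]
Hence $G\geq e^{c_0n/2}\geq e^{2\alpha n}$. Put $Q=e^7\sqrt G$. We have shown that $E_n(f)<e^{-\alpha n}$ whenever $e^{\alpha n}>Q$. Since $E_n(f)\leq1$ always, it follows that $E_n(f)\leq Qe^{-\alpha n}$ for all $n\geq0$.

Let $p_n$ be a best approximation of degree at most $n$. On $[-\frac12,\frac12]$ we have $f=p_0+\sum_{n\geq1}(p_n-p_{n-1})$, and the $n$-th term is bounded by $2Qe^{-\alpha(n-1)}$. Apply Bernstein's bound with $s=\alpha/2$. The series converges uniformly inside the ellipse, which contains the disc $|z|\leq\rho$, and its sum is at most $12Q/\alpha$ in modulus. Undoing the normalization, we see that every $(k,L)$-chain $f$ extends holomorphically to this disc, with
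\begin{align}\label{eq:disc}
 M_f(\rho)\leq a\,(CL)^k\sqrt{G(k,C_\sigma L)}.
\end{align}
Taking $k=1$ and $f(t)=\sigma(Lt)$, we find that $\sigma$ extends to the disc of radius $\rho L$ for every $L\geq1$. So $\sigma$ is entire.

\paragraph{Growth of the activation} Fix $b\in[-1,1]$ with $\sigma'(b)\neq0$, and let $\mu(r)=\max_{|z|\leq r}|\sigma(b+z)-\sigma(b)|$. We claim that
\begin{align}\label{eq:growth}
 \mu(r)\geq e^{cr}-1\qquad\mbox{for all }r\geq0 .
\end{align}
This is the Phragm\'en--Lindel\"of argument. The entire function $\sigma'$ is not constant, and is bounded by some $A$ on $\R$. By Liouville's theorem and conjugate symmetry, $|\sigma'(z_0)|\geq eA$ for some $z_0$ in the upper half-plane. In the upper half-disc of large radius $r$, the semicircle has harmonic measure at most $C/r$ at $z_0$. As $\log|\sigma'|$ is subharmonic, $1\leq(C/r)\log(M_{\sigma'}(r)/A)$. Cauchy's estimate gives $M_{\sigma'}(r)\leq\mu(r+2)$, so~\eqref{eq:growth} holds for large $r$. For bounded $r$ it follows from $\mu(r)\geq|\sigma'(b)|r$, after decreasing $c$.

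\paragraph{A chain that is large on the disc} Let $A'=1+|\sigma(b)|$ and $g(u)=(\sigma(b+Lu)-\sigma(b))/A'$. Then $g\in\cG_L$ and $g(0)=0$. By~\eqref{eq:growth} and convexity, there is $\kappa>0$ depending only on $\sigma$ such that
\[
 \psi(r):=\frac18M_g(r/2)=\frac{\mu(Lr/2)}{8A'}\geq e^{\kappa Lr}-1 .
\]
Let $f_p$ be the $p$-fold composition of $g$. P\'olya's inequality gives $M_{f_p}(r)\geq M_{f_{p-1}}(\psi(r))$. Define $r_0=\rho$ and $r_{p+1}=\psi(r_p)$. By induction $M_{f_k}(\rho)\geq r_k$, and~\eqref{eq:disc} yields
\begin{align}\label{eq:master}
 G(k,C_\sigma L)\geq\frac{r_k^2}{a^2(CL)^{2k}} .
\end{align}

\paragraph{Part (a)} Given $L'\geq1$, take $L=\Gamma L'$, where $\Gamma$ is a large constant depending on $a$. Then $r_1\geq\max\{L^5,e^{L'}\}$, and $\psi(r)\geq\max\{L^5r,e^r\}$ for $r\geq1$. Hence $r_k\geq\exp^{(k)}(L')$ and $r_k\geq L^{5k}\geq La^2(CL)^{2k}$. By~\eqref{eq:master}, $G(k,C_\sigma L)\geq Lr_k$.

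It remains to show that $Lr_k\geq F(k,L')$. Let $H$ be defined with the norm bound $L'$, and put $F_p=H^{(p)}(L')$. By Parseval's identity,
\[
 H(\lambda)\leq\sqrt2L'M_\sigma(\sqrt2\lambda)\leq\sqrt2L'\big(|\sigma(b)|+\mu(1+2\lambda)\big).
\]
Since $\mu(1)>0$, this gives $1+2H(\lambda)\leq CL'\mu(1+2\lambda)$. We claim that $Lr_p/2\geq1+2F_p$ for all $p$. For $p=0$ this holds once $\Gamma\rho\geq6$. If it holds for $p$, then for large $\Gamma$,
\[
 \frac{Lr_{p+1}}2=\frac{\Gamma L'}{16A'}\,\mu\Big(\frac{Lr_p}2\Big)\geq CL'\mu(1+2F_p)\geq1+2F_{p+1}.
\]
This proves part (a) with $C_a=C_\sigma\Gamma$.

\paragraph{Part (b)} Take $L=\max\{1,2/\kappa\}$ and $L_0=C_\sigma L$. Then $\psi(r)\geq e^{2r}-1$, which is at least $2r$ for all $r\geq0$ and at least $e^r$ for $r\geq1$. If the constant in the definition of $j$ is large, then $r_j\geq2^j\rho\geq1$, and so $r_k\geq\exp^{(k-j)}(1)$. For $k\geq2j$ we have $a\leq e^k$ and $k-j\geq k/2$, and $k$ exceeds any prescribed constant. Therefore $r_k\geq a^2(CL)^{2k}$, and~\eqref{eq:master} gives $G(k,L_0)\geq r_k$.

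\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Let $\cA$ be the space of functions $f(x)=\sum_{j\geq0}\langle W_j,x^{\otimes j}\rangle$ on the unit ball, where the $W_j$ are complex symmetric tensors and $\|f\|_\cA=\sum_j2^{j/2}\|W_j\|_2$ is finite. The Euclidean norm is multiplicative under tensor products and does not increase under symmetrization. So $\cA$ is a Banach algebra, and $\|f\|_\infty\leq\|f\|_\cA$. Since $K(x,x')=\sum_j2^{-j-1}\langle x,x'\rangle^j$, the real part of $f$ has RKHS norm at most $\sqrt2\|f\|_\cA$.

For $\theta\in(0,1]$ we use a form of the Lions--Peetre interpolation norm~\cite{BL}:
\[
 \|f\|_\theta=\inf\Big\{\sum_i\|f_i\|_\infty^{1-\theta}\|f_i\|_\cA^\theta\ :\ f=\sum_if_i,\ f_i\in\cA\Big\},
\]
where countable sums are allowed. This norm is countably subadditive and lies between $\|f\|_\infty$ and $\|f\|_\cA$. Multiplying decompositions term by term shows that $\|fg\|_\theta\leq\|f\|_\theta\|g\|_\theta$.

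\paragraph{First layer} Let $v(x)=\langle w,x\rangle$ with $\|w\|_2\leq L$, so that $\|v\|_\cA\leq\sqrt2L$. Let $\xi\sim N(0,2\pi)$, and let $U$ be uniform on $[0,1]$ and independent of $\xi$. Since $\E[e^{i\xi s}]=e^{-\pi s^2}$, Taylor's formula gives
\[
 \serf(v)=\frac12+v\,\E[e^{i\xi Uv}]\qquad\mbox{and}\qquad\ssh(v)=\frac1{2\pi}+\frac v2+v^2\,\E[(1-U)e^{i\xi Uv}].
\]
Split either expectation according to the events $j-1\leq|\xi|<j$, which have probabilities $\pi_j$. The $j$-th piece has uniform norm at most $\pi_j$, and $\cA$-norm at most $\pi_je^{\sqrt2Lj}$. So the expectation has $\theta$-norm at most $\E[e^{\sqrt2\theta L(|\xi|+1)}]\leq Ce^{C\theta^2L^2}$. Any combination of first-layer outputs with $\ell_1$-norm at most $L$ therefore has $\theta$-norm at most $x_1=CL^3e^{C\theta^2L^2}$.

\paragraph{Later layers} If $\|g\|_\theta\leq x_p$ and $x_p\geq L$, then $L\|\sigma(g)\|_\theta\leq L\sum_j|\beta_j|x_p^j\leq e^{Cx_p^2}=:x_{p+1}$. By induction and~\eqref{eq:tower}, there is a constant $C_3$ such that every $N\in\nn_{k,L,\sigma}$ satisfies
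\[
 \|N\|_\theta\leq x_k\leq\exp^{(k)}\big(C_3\theta^2L^2+C_3\log L\big).
\]

\paragraph{Approximation} Assume $\lambda\geq2C_3\log L$, and take $\theta=\min\{1,\sqrt{\lambda/(2C_3)}/L\}$. Then $\|N\|_\theta\leq1/\epsilon$. Choose a decomposition $N=\sum_if_i$ for which the sum in the definition is at most $2/\epsilon$, and let $B=(2/\epsilon)^{2/\theta}$. The terms with $\|f_i\|_\cA>B\|f_i\|_\infty$ have total uniform norm at most $2B^{-\theta}/\epsilon=\epsilon/2$. The other terms have total $\cA$-norm at most $2B^{1-\theta}/\epsilon\leq B/2$. The real part of their sum lies in the RKHS ball of radius $B$ and is uniformly within $\epsilon/2$ of $N$.

The loss is $1$-Lipschitz, so the kernel method with radius $B$ has excess risk at most $\epsilon$. Its running time is $\poly(d,B,1/\epsilon)$, and $1/\theta\leq C(1+L/\sqrt\lambda)$.

\section{Proof of Proposition~\ref{prop:osc}}
\label{app:osc}

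Suppose that $f$ is $(n,\eta)$-oscillating on an interval and $g$ is $(j,\eta')$-oscillating on $[-\eta,\eta]$. Then $g\circ f$ is $(nj,\eta')$-oscillating on the first interval. Indeed, between consecutive alternation points, $f$ passes in order through all $j+1$ alternation points of $g$. Each pass begins at the value where the previous pass ended, so each contributes $j$ sign changes.

\paragraph{First layer} We find a member of $\cG_{2L}$ that is $(n_1,e^{-\lambda})$-oscillating on $[-\frac12,\frac12]$ with $n_1\geq L\sqrt\lambda/8$. Choose $\xi\in[\sqrt\lambda/2,\sqrt\lambda]$ with $\cos(\xi L)=0$. For $|u|\leq\frac12$, integration by parts gives
\[
 \frac1{2L}\int_{-L}^L\serf(Lu+b)\sin(\xi b)\,db
 =\frac1{2L\xi}\int_{-L}^Le^{-\pi(Lu+b)^2}\cos(\xi b)\,db
 =\frac{e^{-\xi^2/(4\pi)}\cos(\xi Lu)+R(u)}{2L\xi}.
\]
The error comes from the Gaussian tails, and satisfies $|R(u)|\leq e^{-\pi L^2/4}\leq\frac12e^{-\lambda/12}$. At the multiples of $\pi/(\xi L)$, the function alternates in sign at least $\xi L/\pi-2\geq L\sqrt\lambda/8$ times. Its absolute value there is at least $e^{-\lambda/12}/(4L^2)\geq4h$, where $h=e^{-\lambda/2}$. A Riemann sum for the first integral has amplitude at least $3h$, which settles the case of $\serf$.

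For $\ssh$, replace each term $\serf(v)$ of the Riemann sum by $\frac12(\ssh(v+h)-\ssh(v))$. This differs from $\frac h2\serf(v)$ by at most $h^2/2$. The result lies in $\cG_{2L}$ and has amplitude at least $h^2=e^{-\lambda}$.

\paragraph{One later layer} Call $j\geq1$ \emph{admissible} if $j=1$, or $\sigma=\serf$ and $j$ is odd, or $\sigma=\ssh$ and $j$ is even. Let $A=12(4e)^3$. We claim that if $\eta\leq1/A$ and $j\leq1/\eta$ is admissible, then
\begin{align}\label{eq:layer}
 \mbox{some $g\in\cG_1$ is $\big(j,(\eta/(2Aj))^j\big)$-oscillating on $[-\eta,\eta]$.}
\end{align}
The Taylor coefficients are $\beta_{2i+1}=\frac{(-\pi)^i}{i!(2i+1)}$ for $\serf$, and $\beta_1=\frac12$, $\beta_{2i+2}=\frac{(-\pi)^i}{i!(2i+1)(2i+2)}$ for $\ssh$. The other nonconstant coefficients vanish, and $\sum_i|\beta_i|\leq25$. Write $T_j(t)=\sum_iq_it^i$, where $|q_i|\leq3^j$. By admissibility, $|\beta_i|\geq1/(2j^j)$ whenever $i\geq1$ and $q_i\neq0$. Let $\gamma=(Aj)^{-j}$ and $J=3j$. For these indices put $m_i=\gamma q_i\eta^{j-i}/\beta_i$, and put $m_i=0$ for all other $i\in\{0,\dots,J\}$. Then $|m_i|\leq2(3/A)^j$.

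Let $r_l=l/J$ for $0\leq l\leq J$, and let $(\alpha_l)$ solve $\sum_l\alpha_lr_l^i=m_i$ for $0\leq i\leq J$. Then $\alpha_l$ is the inner product of $(m_i)$ with the coefficient vector of the $l$-th Lagrange polynomial of these nodes. That vector has $\ell_1$-norm at most $(2J)^J/(l!(J-l)!)$. Therefore
\[
 \sum_l|\alpha_l|\leq\frac{(4J)^J}{J!}\max_i|m_i|\leq(4e)^{3j}\cdot2(3/A)^j\leq\frac12 .
\]
So $g(u)=\gamma q_0\eta^j+\sum_l\alpha_l\sigma(r_lu)$ belongs to $\cG_1$. Its Taylor series agrees with $\gamma\eta^jT_j(u/\eta)$ up to degree $J$. For $|u|\leq\eta$, the remainder is at most $25\eta^{3j+1}\leq\gamma\eta^j/2$, because $\eta^2\leq1/(Aj)$. Since $T_j$ is $(j,1)$-oscillating on $[-1,1]$, claim~\eqref{eq:layer} follows.

\paragraph{Composition} Let $\lambda_p=\exp^{(p-1)}(\lambda)$. By the choice of $C_2$ we may assume $\lambda\geq\log(2A)>3$. Put $P_1=1$ and $\tau_1=\lambda$. For $2\leq p\leq k$, let $j_p$ be the largest admissible integer not exceeding $\min\{\lambda_p,\tau/(\lambda P_{p-1})\}$, and put
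\[
 P_p=j_pP_{p-1}\qquad\mbox{and}\qquad\tau_p=j_p\big(\tau_{p-1}+\log(2Aj_p)\big).
\]
By induction $P_p\leq\tau/\lambda$, so the minimum is at least $1$. The integer $j_p$ is at least one third of the minimum. Also $\tau_p\geq\lambda P_p$.

Call the index $p$ \emph{full} if $p=1$ or the minimum equals $\lambda_p$. If $p$ is full, then $\tau_p\geq\lambda_p$, and so $j_{p+1}\leq\lambda_{p+1}\leq e^{\tau_p}$. If $p$ is not full, then $P_p\geq\tau/(3\lambda)$. In that case $j_{p+1}\leq3\leq e^{\tau_p}$, and $p+1$ is not full either. Thus~\eqref{eq:layer} applies at every step with $\eta=e^{-\tau_p}$. We obtain a $(k,2L)$-chain that is $(n_1P_k,e^{-\tau_k})$-oscillating.

If $k=1$ then $\tau=\lambda$. If $k\geq2$ then $k$ is not full, because $\lambda_k\geq\tau$. In both cases $P_k\geq\tau/(3\lambda)$, and hence $n_1P_k\geq L\tau/(24\sqrt\lambda)$. Finally,
\[
 \frac{\tau_k}{P_k}=\lambda+\sum_{p=1}^{k-1}\frac{\log(2Aj_{p+1})}{P_p}.
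\]
The term $p=1$ is at most $2\lambda$. For a full $p\geq2$, all earlier indices are full, so $P_p\geq2^{p-2}\lambda_p/3$. The numerator is at most $2\lambda_p$, and these terms sum to at most $12$. Each remaining term is at most $3\log(6A)/P_k$. Therefore $\tau_k\leq(3\lambda+12)P_k+Ck\leq C_2(\tau+k)$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Define
\[
 L'=\frac L{2C_\sigma},\qquad\tau'=\frac{\log(1/\epsilon)}{18C_2},\qquad\lambda'=\max\{C_2\log L',\ \log^{(k-1)}(\tau')\}.
\]
Then $\lambda'\leq C_2\lambda$ and $\tau'\leq\exp^{(k-1)}(\lambda')$. If the constant in the theorem is large, its three hypotheses give $L'\geq C_2$, $\lambda'\leq\tau'$ and $\lambda'\leq L'^2$. So Proposition~\ref{prop:osc} applies to $(L',\lambda',\tau')$.

Normalize the resulting $(k,2L')$-chain and call it $f$. Its amplitude is at least $\epsilon^{1/18}L^{-O(k)}$, which is at least $\epsilon^{1/9}$ by the hypothesis on $\epsilon$. The integer $n=\lfloor L'\tau'/(48\sqrt{\lambda'})\rfloor$ is smaller than the number of oscillations. Hence $E_n(f)\geq e^{-\tau}$ with $\tau=\frac19\log(1/\epsilon)\geq7$. Moreover, $n\leq L\log(1/\epsilon)$ and $n/\tau\geq cL/\sqrt\lambda\geq C_0$. By Proposition~\ref{prop:reduction}, in some dimension $d\leq n$, every learner for $\nn_{k,L,\sigma}$ with accuracy $\epsilon=e^{-9\tau}$ has cost at least
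\[
 e^{c_0n}\geq(1/\epsilon)^{cL/\sqrt\lambda}.
\]

\end{document}
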